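# A one-step proof of binary and ternary transfer for cyclic Weyl ranks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $u_d(s)$ be the least rank of a nonzero complex $d\times d$ matrix with at most $s$ terms in the cyclic Weyl basis. For $p=2,3$ and $m$ prime to $p$, Eriksson expressed $u_{p^km}$ exactly in terms of $u_m$. We give a short, self-contained proof of both formulas. Their lower bounds come from iterating the single inequality
$$u_{pn}(s)\ \ge \min_{1\le r\le \min(p,s)}\lceil p/r\rceil\,u_n(\lfloor s/r\rfloor),$$
which holds for all positive integers $p,n,s$. We prove it without distinguishing cases, by greedily selecting a block triangular submatrix. The ternary multipliers $3,2,1$ appear as the values of $\lceil 3/r\rceil$, and the central Fourier blocks of the original proof are not needed. The upper bounds use Eriksson's examples. The divisor law in even dimensions $2^a3^b$ follows. We obtain no exact transfer formula for primes $p\ge5$.

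## 1 Rank profiles and the transfer formulas

Let $\omega_d=\exp(2\pi\sqrt{-1}/d)$, and let $e_x$, $x\in\mathbb Z/d$, be the standard basis of $\mathbb C^d$. The Weyl matrix with label $(a,b)\in(\mathbb Z/d)^2$ is given by
$$W_d(a,b)\,e_x=\omega_d^{bx}e_{x+a}.$$
We write $X_d=W_d(1,0)$ and $Z_d=W_d(0,1)$. Fourier inversion along each cyclic diagonal shows that every $C\in M_d(\mathbb C)$ has a unique expansion $C=\sum c(a,b)W_d(a,b)$. The labels with $c(a,b)\neq0$ form the *support* of $C$, whose size is denoted by $s_W(C)$. For integers $s\ge1$, set
$$u_d(s)=\min\{\operatorname{rank}C:\ 0\ne C\in M_d(\mathbb C),\ s_W(C)\le s\}.$$
This function is positive and nonincreasing, and $u_1(s)=1$.

The following three statements are due to Eriksson [1], whose numbering we keep.

**Theorem 1** (Binary transfer). *If $m\ge1$ is odd, $k\ge0$ and $s\ge1$, then*
$$u_{2^km}(s)=\min_{\substack{0\le a\le k\\ 2^a\le s}}2^{k-a}\,u_m(\lfloor s/2^a\rfloor).$$

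**Theorem 2** (Ternary transfer). *If $m\ge1$ is prime to $3$, $k\ge0$ and $s\ge1$, then*
$$u_{3^km}(s)=\min_{\substack{r_1,\dots,r_k\in\{1,2,3\}\\ r_1\cdots r_k\le s}}\Big(\prod_{i=1}^k(4-r_i)\Big)\,u_m(\lfloor s/(r_1\cdots r_k)\rfloor).$$

**Corollary 3** (Divisor law). *If $h=2^a3^b$ is even, $m$ is prime to $6$ and $s\ge1$, then*
$$u_{hm}(s)=\min_{\substack{q\mid h\\ q\le s}}\frac hq\,u_m(\lfloor s/q\rfloor).$$
*For $m=1$ this reads $u_h(s)=h/\max\{q: q\mid h,\ q\le s\}$.*

We prove the two theorems together. Let $h=p_1\cdots p_k$ with $k\ge0$ and every $p_i\in\{2,3\}$. To an integer tuple $\mathbf r=(r_1,\dots,r_k)$ with $1\le r_i\le p_i$, attach the *cost* and the *multiplier*
$$\kappa(\mathbf r)=\prod_{i=1}^k r_i,\qquad \mu(\mathbf r)=\prod_{i=1}^k\lceil p_i/r_i\rceil,$$
with empty products equal to $1$. We shall show that, whenever $\gcd(h,m)=1$,
$$u_{hm}(s)=\min_{\kappa(\mathbf r)\le s}\ \mu(\mathbf r)\,u_m(\lfloor s/\kappa(\mathbf r)\rfloor).\tag{1}$$
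If every $p_i$ is $2$, a tuple with $a$ entries equal to $2$ has cost $2^a$ and multiplier $2^{k-a}$, so (1) is Theorem 1. If every $p_i$ is $3$, then (1) is Theorem 2, because $\lceil3/r\rceil=4-r$ for $r=1,2,3$.

The new ingredient is an inequality that assumes neither primality nor coprimality.

**Proposition 4** (Removing one factor). *For all positive integers $p,n,s$,*
$$u_{pn}(s)\ \ge\min_{1\le r\le\min(p,s)}\lceil p/r\rceil\,u_n(\lfloor s/r\rfloor).$$

The only earlier proof of Theorems 1 and 2 known to us is that of [1]. Its lower bounds take two inductions, with seven cases between them. When the support lies in a coset of $p(\mathbb Z/d)^2$ and $p^2\mid d$, that proof descends to dimension $d/p^2$. To do so it constructs the joint eigenspaces of two central unitaries and bounds Fourier supports on $(\mathbb Z/p)^2$. Proposition 4 replaces all seven cases, and always descends from $d$ to $d/p$ by taking submatrices in the standard basis.

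Several ingredients are borrowed. Blocking by residues comes from [1, Lemma 4], and a triangular minor on two of three blocks occurs in [1, Lemma 7]. The upper bounds and the deduction of Corollary 3 follow [1, Sections 3 and 5]. Passing to a least occupied coset is Meshulam's device in the scalar analogue of Proposition 4 [2, Proposition 1.3]. The greedy selection in Lemma 6 is a block version of his argument for group algebras [3]; see [4, Theorem 2.4] for an exposition, and [5, Section V] for its relation to the van Lint–Wilson shift bound. Everything we use is proved below.

## 2 Residue blocks and a triangular bound

Let $d=pn$. For $0\le i,j<p$, the block $C[i,j]$ of $C\in M_d(\mathbb C)$ is the $n\times n$ submatrix on the rows $i+py'$ and the columns $j+py$, where $y',y\in\mathbb Z/n$.

**Lemma 5** (Residue blocks). *Let $C=\sum c(a,b)W_d(a,b)$. Then $C[i,j]=0$ unless the support contains a label with $a\equiv i-j\pmod p$. Moreover,*
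$$C[j,j]=\sum_{0\le\alpha,\beta<n}\omega_d^{\beta j}f_{\alpha\beta}(\omega_p^j)\,W_n(\alpha,\beta),
\qquad\text{where}\quad f_{\alpha\beta}(z)=\sum_{l=0}^{p-1}c(p\alpha,\beta+nl)\,z^l.\tag{2}$$

*Proof.* The matrix $W_d(a,b)$ moves indices congruent to $j$ modulo $p$ to indices congruent to $j+a$. This gives the first assertion, and shows that only labels with $p\mid a$ contribute to $C[j,j]$. Each such label is uniquely of the form $(p\alpha,\beta+nl)$ with $\alpha,\beta,l$ in the stated ranges, and
$$W_d(p\alpha,\beta+nl)\,e_{j+py}=\omega_d^{\beta j}\,\omega_p^{lj}\,\omega_n^{\beta y}\,e_{j+p(y+\alpha)}.$$
Summing over these labels gives (2). □

**Lemma 6** (Sparse block columns). *Let $M$ be a $p\times p$ array of blocks $M[i,j]$, and let $v,\rho\ge1$. Suppose that each block column has at most $v$ nonzero blocks, and that $L$ of the diagonal blocks have rank at least $\rho$. Then $\operatorname{rank}M\ge\lceil L/v\rceil\rho$.*

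*Proof.* List the indices of these $L$ blocks. Choose $j_1$ from the list and delete every $i$ with $M[i,j_1]\ne0$, including $j_1$ itself. Choose $j_2$ from what remains, and continue in the same way until the list is empty. Each step deletes at most $v$ indices, so the number $N$ of steps is at least $\lceil L/v\rceil$.

By construction $M[j_\tau,j_\sigma]=0$ whenever $\sigma<\tau$. The submatrix on block rows and columns $j_1,\dots,j_N$ is therefore block upper triangular. Its rank is at least the sum of the ranks of its diagonal blocks, as one sees by choosing a largest nonsingular submatrix in each. That sum is at least $N\rho$. □

With $1\times1$ blocks, the lemma yields the Donoho–Stark inequality [6]: a polynomial $f$ of degree less than $p$ with exactly $w\ge1$ terms satisfies
$$\#\{0\le j<p:\ f(\omega_p^j)\ne0\}\ \ge\ p/w.\tag{3}$$
Indeed, $X_p$ has the distinct eigenvalues $\omega_p^j$, so the left side is $\operatorname{rank}f(X_p)$. If $z^l$ occurs in $f$, then $X_p^{-l}f(X_p)$ has $p$ nonzero diagonal entries and $w$ nonzero entries in each column. By Lemma 6 its rank is at least $p/w$.

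## 3 Upper bounds from diagonal matrices

We prove the inequality $\le$ in (1). As $u_m$ is nonincreasing, a minimizing tuple remains minimizing after any change that raises neither its cost nor its multiplier. Call an index $i$ *exceptional* if $r_i\nmid p_i$, that is, if $p_i=3$ and $r_i=2$. Changing two exceptional entries from $(2,2)$ to $(3,1)$ multiplies both cost and multiplier by $3/4$. We may therefore fix a minimizing tuple $\mathbf r$ with at most one exceptional index.

Let $q$ be the product of its nonexceptional entries. Then $q\mid h$, and the diagonal matrix
$$P=\sum_{l=0}^{q-1}Z_h^{lh/q}$$
has entry $q$ at the positions $qy$, $0\le y<h/q$, and zero elsewhere.

- With no exceptional index, $\kappa(\mathbf r)=q$ and $\mu(\mathbf r)=h/q$. Take $D=P$.
- With one, $3q\mid h$, $\kappa(\mathbf r)=2q$ and $\mu(\mathbf r)=2h/(3q)$. Take $D=P(I-Z_h^{h/(3q)})$. Its entry at position $qy$ is $q(1-\omega_3^y)$, which is nonzero for two thirds of the values of $y$.

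Either way, $s_W(D)\le\kappa(\mathbf r)$ and $\operatorname{rank}D=\mu(\mathbf r)$.

Since $\gcd(h,m)=1$, we may identify $e_x\in\mathbb C^{hm}$ with $e_{x\bmod h}\otimes e_{x\bmod m}$. Under this identification
$$W_h(a,b)\otimes W_m(a',b')=W_{hm}(a'',\,mb+hb'),$$
where $a''\equiv a\pmod h$ and $a''\equiv a'\pmod m$. Let $B$ attain $u_m(\lfloor s/\kappa(\mathbf r)\rfloor)$. Then $D\otimes B$ is nonzero and has at most $s$ Weyl terms, and its rank is the right side of (1).

## 4 Lower bounds, one factor at a time

*Proof of Proposition 4.* Let $d=pn$, and let $C$ attain $u_d(s)$. Sort the labels $(a,b)$ of its support by the residue of $a$ modulo $p$, and let $v$ be the number of residues that occur. One of these residues has at most $s/v$ labels. We may assume that it is $0$, since left multiplication by a power of $X_d$ shifts all first coordinates equally and keeps the rank.

The coefficients with residue $0$ are distributed among the polynomials $f_{\alpha\beta}$ of (2). Let $t\ge1$ be the number of these polynomials that are nonzero. Among them let $f$ have the fewest terms, say $w$. Counting coefficients gives
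$$wt\le s/v.$$

By (3), $f(\omega_p^j)\neq0$ for at least $p/w$ indices $j$. For each such $j$, formula (2) shows that $C[j,j]$ is nonzero and has at most $t$ Weyl terms, so its rank is at least $u_n(t)$. By Lemma 5, each block column of $C$ has at most $v$ nonzero blocks. Lemma 6 now gives
$$\operatorname{rank}C\ \ge\ \Big\lceil\frac p{vw}\Big\rceil\,u_n(t).$$

Put $r=\min(vw,p)$. Then $\lceil p/r\rceil=\lceil p/(vw)\rceil$ and $rt\le s$. Hence $1\le r\le\min(p,s)$ and $u_n(t)\ge u_n(\lfloor s/r\rfloor)$, which proves the proposition. □

*Proof of Theorems 1 and 2.* It remains to prove $\ge$ in (1). For $k=0$ there is nothing to show. For $k\ge1$, Proposition 4 provides $r_1\le\min(p_1,s)$ with
$$u_{hm}(s)\ge\lceil p_1/r_1\rceil\,u_{p_2\cdots p_km}(\lfloor s/r_1\rfloor).$$
By induction on $k$, there is a tuple $\mathbf r'=(r_2,\dots,r_k)$ of cost at most $\lfloor s/r_1\rfloor$ such that the last factor is at least
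$$\mu(\mathbf r')\,u_m\Big(\Big\lfloor\frac{\lfloor s/r_1\rfloor}{\kappa(\mathbf r')}\Big\rfloor\Big)
=\mu(\mathbf r')\,u_m\Big(\Big\lfloor\frac{s}{r_1\kappa(\mathbf r')}\Big\rfloor\Big).$$
Thus $(r_1,\dots,r_k)$ has cost at most $s$, and $u_{hm}(s)$ is at least the corresponding term of (1). □

## 5 The divisor law in even dimension

*Proof of Corollary 3.* Order the prime factors of $h$ so that $p_1=2$, and take a minimizing tuple in (1). If $i$ is an exceptional index, change the pair $(r_1,r_i)$ as in the table. The last two columns record the contribution of this pair.

| change of $(r_1,r_i)$ | cost | multiplier |
|---|---|---|
| $(1,2)\to(2,1)$ | $2\to2$ | $4\to3$ |
| $(2,2)\to(1,3)$ | $4\to3$ | $2\to2$ |

The tuple remains minimizing and has one exceptional index fewer. The minimum is therefore attained among tuples with $r_i\mid p_i$ for all $i$. Such a tuple has cost $q$ and multiplier $h/q$ for a divisor $q$ of $h$, and every divisor arises. This is the first formula, and $u_1(s)=1$ gives the second. □

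## 6 Dependencies and scope

The argument uses only elementary linear algebra and the Chinese remainder theorem. It relies on no cited result and no computer calculation. The erasure thresholds of [1, Corollary 8] are deduced there from Corollary 3 and the matrices $P$, and we do not repeat that deduction.

The restriction to the primes $2$ and $3$, and the coprimality of $h$ and $m$, enter (1) only through the examples of Section 3. For larger primes Proposition 4 remains true but need not be sharp. For instance, it gives $u_5(2)\ge3$, whereas $u_5(2)=4$ because every nonidentity Weyl matrix of size $5$ has five distinct eigenvalues. The profiles $u_m$ with $m>1$ prime to $6$ are not determined here.
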